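\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem*{thmA}{Theorem A}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{On measures strongly log-concave on a moving subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $e^{-V}dx$ be a log-concave probability measure such that $\nabla^2V$ has at most $k$ eigenvalues below $1$ at almost every point, in directions which may vary with the point. We show that at most $2k$ eigenvalues of the covariance matrix exceed a universal constant. For each $p\geq1$ there is a subspace of codimension at most $4k$ on which centered unit linear forms have $L^p$ norm $O(\min(p,\sqrt{kp}))$. This order is optimal, and the subspace has to depend on $p$. For smooth $V$ with Hessian between two positive constants, we bound the mean number of directions stretched by the Brenier map from the Gaussian measure. Finally, using the recently announced log-Sobolev inequality for subgaussian log-concave measures, we show that for $p\geq k$ the $L^p$ deviations of $1$-Lipschitz functions are bounded by those of linear forms, up to a universal factor and an additive term $\sqrt p$.
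\end{abstract}

\section{Introduction}

Let $X$ be a random vector with law $d\mu=e^{-V}dx$, where $V:\R^n\to\R\cup\{+\infty\}$ is convex. We denote by $\nabla^2V$ the Hessian of $V$, which exists $\mu$-almost everywhere, by $K$ the covariance matrix of $X$, and by $\lambda_1\geq\dots\geq\lambda_n$ the eigenvalues of $K$, with $\lambda_j=0$ for $j>n$. The weak moments of $X$ are
$$\sigma_p(X)=\sup_{|\theta|\leq1}\|\theta\cdot(X-\E X)\|_p,\qquad p\geq1.$$
The letters $c,C$ denote positive universal constants, and $a\lesssim b$ means $a\leq Cb$.

Three classical facts follow from the Bakry--\'Emery condition $\nabla^2V\geq\eta I$. The covariance is at most $1/\eta$ \cite{BL}. Every $1$-Lipschitz function satisfies $\|f(X)-\E f(X)\|_p\lesssim\sqrt{p/\eta}$. The Brenier map from the standard Gaussian measure $\gamma$ to $\mu$ is $\eta^{-1/2}$-Lipschitz \cite{Caf}.

Bizeul \cite{Biz} studied the weaker condition $\nabla^2V\geq\eta P_E$, where $P_E$ is the orthogonal projection onto a fixed subspace of codimension $k$. Such a measure is Gaussian-like outside of $k$ known directions: its marginal on $E$ satisfies the Bakry--\'Emery condition, so that
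\begin{equation}\label{eq:fixed}
\lambda_{k+1}\leq1/\eta\qquad\text{and}\qquad\sigma_p(P_EX)\lesssim\sqrt{p/\eta}\quad\text{for all }p\geq1.
\end{equation}
By localizing along $E^\perp$ only, he obtained a concentration inequality whose moment form is
\begin{equation}\label{eq:biz}
\|f(X)-\E f(X)\|_p\lesssim p\|Q\|_{op}^{1/2}+\sqrt{p/\eta}+\Psi_k\sqrt{p\|Q\|_{op}\log(ek)}.
\end{equation}
Here $Q=P_{E^\perp}KP_{E^\perp}$, and $\Psi_k$ is the KLS constant in dimension $k$. The KLS conjecture has since been proved, following a criterion of Song and Zhang, see \cite{BKL}: every log-concave measure satisfies $\Var_\mu f\lesssim\lambda_1\int|\nabla f|^2d\mu$.

In this note we ask what happens when the subspace depends on the point:
\begin{equation}\label{eq:rank}
\nabla^2V(x)\geq\eta P_{E(x)},\qquad\operatorname{codim}E(x)=k,\qquad\text{for $\mu$-almost every }x.
\end{equation}
This is a condition on the eigenvalues of the Hessian alone. There is no longer a subspace along which to integrate or to localize, and every direction may be flat somewhere. Is the measure still Gaussian-like outside of $O(k)$ fixed directions? The KLS theorem, which takes the covariance as given, does not address this. We show that the answer is positive at each given scale, and negative for all scales at once.

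We work under the following consequence of \eqref{eq:rank}, which has the advantage of being convex in $V$:
\begin{equation}\label{eq:trace}
\tr\left(I-\eta^{-1}\nabla^2V(x)\right)_+\leq k\qquad\text{for $\mu$-almost every }x.
\end{equation}
Throughout, $\eta>0$ and $1\leq k\leq n$ is an integer.

\begin{theorem}\label{thm:main}
Let $\mu$ be a log-concave probability measure satisfying \eqref{eq:trace}.
\begin{enumerate}[(i)]
\item For every $k<j\leq n$,
$$\lambda_j\lesssim\frac1\eta\,\frac{j}{j-k}\,\log\frac{ej}{j-k}.$$
In particular $\lambda_{2k}\lesssim1/\eta$.
\item For every $p\geq1$ there is a subspace $E_p$ of codimension at most $4k$ such that
$$\sigma_p(P_{E_p}X)\lesssim\eta^{-1/2}\min\big(p,\sqrt{kp}\big).$$
\end{enumerate}
\end{theorem}

The next statement shows that the losses with respect to \eqref{eq:fixed} are real.

\begin{prop}\label{prop:sharp}
Let $\eta=1$. There are log-concave probability measures with the following properties.
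\begin{enumerate}[(a)]
\item For any $j>k$, a measure on $\R^j$ satisfying \eqref{eq:trace} with $\lambda_j\gtrsim\frac{j}{j-k}\log\frac{ej}{j-k}$, and one satisfying \eqref{eq:rank} with $\lambda_j\gtrsim\frac j{j-k}$.
\item For any $k,p\geq1$, a measure on $\R^{8k}$ satisfying \eqref{eq:rank} such that $\sigma_p(P_EX)\gtrsim\min(p,\sqrt{kp})$ for every subspace $E$ of codimension at most $4k$.
\item For any $n\geq2$, a measure on $\R^n$ satisfying \eqref{eq:rank} with $k=1$ such that $\sup_{p\geq1}\|\theta\cdot X\|_p/\sqrt p=\infty$ for every $\theta\neq0$.
\end{enumerate}
\end{prop}

For the Brenier map, the ratio $j/(j-k)$ appears with no constant. Call a function on $\R^n$ \emph{regular} if it is smooth and its Hessian lies between two positive multiples of the identity.

\begin{theorem}\label{thm:brenier}
Let $V$ be regular and satisfy \eqref{eq:trace}, and let $\nabla\Phi$ be the Brenier map from $\gamma$ to $\mu$. For $a>1$, let $N_a(x)$ be the number of eigenvalues of $\nabla^2\Phi(x)$ larger than $a/\sqrt\eta$. Then
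$$\int N_a\,d\gamma\leq\frac{k}{1-a^{-2}}.$$
\end{theorem}

The Gaussian measure on $\R^j$ with covariance $\frac{j}{j-k}I$ satisfies \eqref{eq:trace} with $\eta=1$, and gives equality in the limit $a^2\uparrow\frac j{j-k}$. The proof also applies to $k=0$, where the statement is Caffarelli's theorem.

Our last result is the analogue of \eqref{eq:biz}. It relies on the following theorem, conjectured by Bizeul \cite{BizLS}, which we quote from a recent preprint. The three statements above do not depend on it.

\begin{thmA}[{\cite[Theorem 1.1]{OAI}}]
Let $\nu$ be a centered log-concave probability measure with a density, such that $\int e^{\theta\cdot x}d\nu\leq e^{a^2|\theta|^2}$ for all $\theta$. Then $\mathrm{Ent}_\nu(f^2)\leq Ca^2\int|\nabla f|^2d\nu$ for all smooth compactly supported $f$.
\end{thmA}

\begin{theorem}\label{thm:conc}
Let $\mu$ be a log-concave probability measure satisfying \eqref{eq:trace}. For every $1$-Lipschitz function $f$ and every $p\geq1$,
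\begin{equation}\label{eq:conc}
\|f(X)-\E f(X)\|_p\lesssim\sigma_p(X)+\sqrt{p\left(\eta^{-1}+\lambda_{\lceil p\rceil}\right)\log(e+k/p)}.
\end{equation}
For $p\geq k$ the right-hand side is at most $C(\sigma_p(X)+\sqrt{p/\eta})$. Moreover, the subspaces of Theorem \ref{thm:main} can be chosen so that, for all such $f$ and $p$,
\begin{equation}\label{eq:concproj}
\|f(P_{E_p}X)-\E f(P_{E_p}X)\|_p\lesssim\eta^{-1/2}\min\big(p,\sqrt{kp}\big).
\end{equation}
\end{theorem}

When $k=n$, condition \eqref{eq:trace} holds for every $\eta$. We shall see in \eqref{eq:net} that $p\lambda_{\lceil p\rceil}\lesssim\sigma_p(X)^2$, so letting $\eta\to\infty$ gives a bound with no curvature assumption.

\begin{coro}\label{coro}
For every log-concave vector $X$ in $\R^n$, every $1$-Lipschitz function $f$ and every $p\geq1$,
$$\|f(X)-\E f(X)\|_p\lesssim\sqrt{\log(e+n/p)}\ \sigma_p(X).$$
\end{coro}

\begin{remark}
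The same inequality without the logarithm would follow from the optimal concentration conjecture of Lata\l a and Wojtaszczyk \cite{LW}. The KLS theorem bounds the left-hand side by $Cp\sigma_2(X)$, and Paouris' inequality \cite{Pao} bounds it by $C(\sqrt{\tr K}+\sigma_p(X))$. Both bounds can exceed $\sigma_p(X)$ by a factor of order $n^{1/4}$. Theorem A itself requires subgaussian tails at all scales, which may fail in every direction by Proposition \ref{prop:sharp}(c). For the related comparison of weak and strong moments of norms, see \cite{LN,Zha}.
\end{remark}

\begin{remark}
We do not know whether the logarithm in Theorem \ref{thm:main}(i) is needed under the stronger hypothesis \eqref{eq:rank}. We do not claim that the logarithm in \eqref{eq:conc} is needed. Since it multiplies $1/\eta$, our bound does not contain \eqref{eq:biz} in the range $p<k$.
\end{remark}

\begin{remark}
The comparison of a log-concave vector with a Gaussian one through the covariance process goes back to Eldan and Lehec \cite{EL} for the upper bound, and to Bizeul and Klartag \cite{BK} for the lower bound. Counting the exceptional eigenvalues is in the spirit of Guan \cite{Guan}. Brazitikos \cite{Bra} obtained two-sided comparisons with an exponentially small error, which contain the case $k=n$ of our Lemma \ref{lem:dec}, and he applied Theorem A on a convex set of large measure. The additional step here, Proposition \ref{prop:boot}, goes from such a set back to the whole measure.
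\end{remark}

We use two standard tools. The Brascamp--Lieb inequality \cite{BL} states that $\Var_\mu f\leq\int\nabla f^T(\nabla^2V)^{-1}\nabla f\,d\mu$. Applied to exponential tilts, it shows that if $B>0$ and $V-\frac12x^TBx$ is convex, then
\begin{equation}\label{eq:BL}
K\leq B^{-1}\qquad\text{and}\qquad\E e^{\theta\cdot(X-\E X)}\leq e^{\theta^TB^{-1}\theta/2}.
\end{equation}
Borell's lemma \cite{Bor} gives, for $1\leq p\leq u$ and for symmetric convex sets $S$,
\begin{equation}\label{eq:borell}
\|\theta\cdot X\|_u\lesssim\frac up\|\theta\cdot X\|_p,\qquad1-\mu(3S)\leq\frac{(1-\mu(S))^2}{\mu(S)}.
\end{equation}

Before turning to the proofs, we record two stability properties of \eqref{eq:trace}. By scaling we may take $\eta=1$. The condition then reads $\delta(\nabla^2V)\leq k$, where
\begin{equation}\label{eq:delta}
\delta(M)=\tr(I-M)_+=\max_{0\leq B\leq I}\tr\big(B(I-M)\big)
\end{equation}
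is a convex and non-increasing function of the symmetric matrix $M$.

\begin{lemma}\label{lem:reg}
It suffices to prove Theorem \ref{thm:main}(i) for regular $V$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the interior of $\{V<\infty\}$. Any compact convex subset of $\Omega$ lies in $\{g<0\}$ for some regular $g$ with $\{g\leq1\}\subset\Omega$. Indeed, mollify the distance to this set, add a small multiple of $|x|^2$, subtract a small constant and multiply by a large one.

Let $W=V*\rho_\varepsilon$ be a mollification of $V$, defined near $\{g\leq1\}$. The singular part of the distributional Hessian of $V$ is non-negative, so $\nabla^2W\geq(\nabla^2V)*\rho_\varepsilon$, and $\delta(\nabla^2W)\leq k$ by Jensen's inequality. Let $m(s,t)=\frac12(s+t+\chi(s-t))$, where $\chi$ is smooth and convex with $\chi(u)=|u|$ for $|u|\geq1$. For $N$ large, the function
$$V_N=m(W,Ng)+|x|^2/N$$
equals $Ng+|x|^2/N$ on $\{\frac12\leq g\leq1\}$, and this formula extends it to a regular function on $\R^n$. Its Hessian dominates a convex combination of $\nabla^2W$ and $N\nabla^2g\geq I$, hence $\delta(\nabla^2V_N)\leq k$. As $N\to\infty$, the function $e^{-V_N}$ tends almost everywhere to $e^{-W}\mathbf 1_{g\leq0}$, and it is dominated by $e^{-W}\mathbf 1_{g\leq0}+e^{-g}$. Letting next $\varepsilon\to0$ and then exhausting $\Omega$, we see that the covariance matrices of the normalized measures approach $K$.
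\end{proof}

\begin{lemma}\label{lem:marg}
If $V$ is regular and $\delta(\nabla^2V)\leq k$, then the potential $U$ of the marginal of $\mu$ on any subspace is $C^2$ and convex, and $\delta(\nabla^2U)\leq k$.
\end{lemma}

\begin{proof}
Write $e^{-U(y)}=\int e^{-V(y,z)}dz$. Differentiating twice and applying the Brascamp--Lieb inequality to the conditional law of $z$ given $y$, we get
$$\nabla^2U(y)=\E[V_{yy}\mid y]-\Cov(V_y\mid y)\geq\E[S\mid y],\qquad S=V_{yy}-V_{yz}V_{zz}^{-1}V_{zy}.$$
The matrix $S^{-1}$ is a principal submatrix of $(\nabla^2V)^{-1}$. By interlacing, the $i$-th smallest eigenvalue of $S$ is at least the $i$-th smallest eigenvalue of $\nabla^2V$. Thus $\delta(S)\leq k$, and we conclude by the convexity and monotonicity of $\delta$.
\end{proof}

\section{Normalized stochastic localization}

In this section and the next, $\mu$ is log-concave and compactly supported. Having no preferred directions, we localize in all of them, at a speed set by the current covariance. This is the original process of Eldan \cite{Eld}:
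$$d\mu_t(x)=\frac1{Z_t}e^{c_t\cdot x-\frac12x^TB_tx}d\mu(x),\qquad dc_t=K_t^{-1/2}dW_t+K_t^{-1}a_t\,dt,\qquad B_t=\int_0^tK_s^{-1}ds.$$
Here $c_0=0$, $W_t$ is a standard Brownian motion, and $a_t,K_t$ are the barycenter and covariance of the probability measure $\mu_t$.

We use the following facts from \cite[Section 2]{Eld}. They are stated there for isotropic measures, and the construction commutes in law with affine maps. The process exists for all $t\geq0$, it satisfies $\E\mu_t=\mu$, and
\begin{equation}\label{eq:sde}
da_t=K_t^{1/2}dW_t,\qquad dK_t=\sum_lK_t^{1/2}H_{l}K_t^{1/2}\,dW_t^l-K_t\,dt,
\end{equation}
where $H_l=\int\xi_l\,\xi\xi^Td\mu_t$ and $\xi=K_t^{-1/2}(x-a_t)$.

Under $\mu_t$, the vector $\xi$ is isotropic and log-concave. A theorem of Letwin \cite{Let}, related to the work of Chen and Klartag (see also \cite[Corollary A.4]{BizMM}), states that any such vector satisfies
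\begin{equation}\label{eq:third}
\big\|\E[(\theta\cdot\xi)\,\xi\xi^T]\big\|_{HS}^2\leq8|\theta|^2\qquad\text{for all }\theta.
\end{equation}
With another constant, this also follows from the KLS theorem. We write $g[x,y]=\frac{g(x)-g(y)}{x-y}$, with $g[x,x]=g'(x)$.

\begin{lemma}\label{lem:ito}
Let $\phi$ be $C^2$ on $(0,\infty)$, and let $\psi\geq0$ satisfy $xy\,\phi'[x,y]\leq\psi(x)+\psi(y)$ for all $x,y>0$. Then the drift of $\tr\phi(K_t)$ is at most
$$8\tr\psi(K_t)-\tr\big(K_t\phi'(K_t)\big).$$
\end{lemma}

\begin{proof}
Work in an eigenbasis of $K_t$, with eigenvalues $x_i$. The second derivative of $\tr\phi$ in the direction $M$ is $\sum_{i,j}\phi'[x_i,x_j]M_{ij}^2$. By \eqref{eq:sde}, the It\^o correction is therefore
$$\frac12\sum_{i,j}x_ix_j\,\phi'[x_i,x_j]\,w_{ij},\qquad w_{ij}=\sum_l\Big(\int\xi_i\xi_j\xi_l\,d\mu_t\Big)^2.$$
The $w_{ij}$ are symmetric, and $\sum_jw_{ij}\leq8$ by \eqref{eq:third}. The correction is thus at most $8\sum_i\psi(x_i)$.
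\end{proof}

\section{Control of the covariance matrix}

We need to control both ends of the spectrum of $K_t$. The lower end will be used for Theorem \ref{thm:main}.

\begin{lemma}\label{lem:lower}
Let $\mu$ be isotropic in $\R^j$ and let $q\geq1$. For $t\leq1/(17q)$, the number $N_t$ of eigenvalues of $K_t$ smaller than $e^{-2}$ satisfies $\E N_t\leq je^{-q}$.
\end{lemma}

\begin{proof}
Take $\phi(x)=x^{-q}$. With $u=1/x$ and $v=1/y$,
$$xy\,\phi'[x,y]=q\,\frac{u^{q+1}-v^{q+1}}{u-v}\leq q(q+1)(u^q+v^q).$$
By Lemma \ref{lem:ito}, the drift of $\tr K_t^{-q}$ is at most $17q^2\tr K_t^{-q}$. So $e^{-17q^2t}\tr K_t^{-q}$ is a non-negative local supermartingale, and $\E\tr K_t^{-q}\leq je^q$ in our range of $t$. It remains to note that $N_t\leq e^{-2q}\tr K_t^{-q}$.
\end{proof}

The upper end will be used for Theorem \ref{thm:conc}. We say that $\mu$ has property $(P_\beta)$ if
\begin{center}
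\emph{every probability measure with a log-concave density with respect to $\mu$\\ has at most $2k$ covariance eigenvalues larger than $\beta$.}
\end{center}
This property passes to restrictions to convex sets. It also passes to marginals, because a log-concave density on a subspace lifts to $\R^n$, and eigenvalues interlace. It allows us to replace the dimension by $k$ in the next estimate.

\begin{lemma}\label{lem:upper}
Suppose that $\mu$ has property $(P_1)$ and $K\leq I$. For $q\geq3$ and $t\leq1/(32q)$,
$$\E\tr(K_t-9I)_+\leq16ke^{-q}.$$
\end{lemma}

\begin{proof}
Take $\phi(x)=(x-1)_+^q$. As $\phi''$ is non-decreasing, Lemma \ref{lem:ito} applies with $\psi(x)=x^2\phi''(x)$. Considering separately $x\leq2$ and $x\geq2$, we find $\psi\leq4q^2(\phi+\mathbf 1_{x>1})$. By $(P_1)$, at most $2k$ eigenvalues of $K_t$ exceed $1$. Hence $\Gamma_t=\tr\phi(K_t)+2k$ has drift at most $32q^2\Gamma_t$. Since $\Gamma_0=2k$, we get $\E\Gamma_t\leq2ke^q$ as before. We conclude with $(x-9)_+\leq8^{1-q}\phi(x)\leq8e^{-2q}\phi(x)$.
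\end{proof}

\begin{lemma}\label{lem:dec}
Under the assumptions of Lemma \ref{lem:upper}, suppose that $\mu$ is centered. For every $q\geq3$, there are random vectors $Y,Z$ such that $Y+Z$ has law $\mu$ and
$$\E e^{\theta\cdot Y}\leq e^{Cq|\theta|^2}\quad\text{for all }\theta,\qquad\E|Z|^2\leq Cqke^{-q}.$$
\end{lemma}

\begin{proof}
Let $T=1/(32q)$ and $\varepsilon=16ke^{-q}$. Given the process up to time $T$, draw $X$ according to $\mu_T$. Then $X$ has law $\mu$. We first write $a_T=Y_1+Z_1$ with
$$Y_1=\int_0^T\min(K_t^{1/2},3I)\,dW_t,\qquad Z_1=\int_0^T(K_t^{1/2}-3I)_+\,dW_t.$$
The exponential martingale gives $\E e^{\theta\cdot Y_1}\leq e^{9T|\theta|^2/2}$. Since $(\sqrt x-3)_+^2\leq(x-9)_+$, we have $\E|Z_1|^2\leq T\varepsilon$.

Next, let $\bar K=\frac1T\int_0^TK_t\,dt$. The operator convexity of the inverse yields $B_T^{-1}\leq\bar K/T$. Let $\Pi$ be the spectral projection of $\bar K$ for the eigenvalues larger than $18$, and put
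$$Y_2=(I-\Pi)(X-a_T),\qquad Z_2=\Pi(X-a_T).$$
Apply \eqref{eq:BL} to $\mu_T$. Given the process, the expectation of $e^{\theta\cdot Y_2}$ is at most $e^{9|\theta|^2/T}$. Moreover,
$$\E|Z_2|^2\leq\frac1T\E\tr(\Pi\bar K)\leq\frac2T\E\tr(\bar K-9I)_+\leq\frac{2\varepsilon}T,$$
by the convexity of $M\mapsto\tr(M-9I)_+$. Take $Y=Y_1+Y_2$ and $Z=Z_1+Z_2$.
\end{proof}

\section{Proof of the main theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
We evaluate the potential of a $j$-dimensional marginal along the barycenter process. This process moves in nearly all directions, so it meets the curvature wherever the curvature lies.

Assume that $\eta=1$ and that $V$ is regular, and set $s=j-k$. Consider the marginal of $\mu$ on the span of the first $j$ eigenvectors of $K$, with potential $U_0$, and condition it on a large ball. Let $K'$ be the resulting covariance and $\lambda$ its smallest eigenvalue. As the radius grows, $\lambda$ tends to $\lambda_j$, so it is enough to bound $\lambda$.

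Let $\nu$ be the isotropic image of the conditioned measure. On its support, its potential $U$ is a $C^2$ function with Hessian $K'^{1/2}\nabla^2U_0K'^{1/2}$. The ordered eigenvalues of this matrix are at least $\lambda$ times those of $\nabla^2U_0$. By Lemma \ref{lem:marg}, the matrix $M=\min(\lambda^{-1}\nabla^2U,I)$ thus satisfies, at every point of the support,
$$\nabla^2U\geq\lambda M,\qquad0\leq M\leq I,\qquad\tr M\geq s.$$

Run the localization from $\nu$, with $q=\log(ej/s)$ and $T=1/(17q)$. We have $K_t\geq e^{-2}(I-\Pi_t)$ for a projection $\Pi_t$ of rank $N_t$. Therefore
$$\tr\big(\nabla^2U(a_t)K_t\big)\geq\lambda e^{-2}(s-N_t).$$
Lemma \ref{lem:lower} gives $\E N_t\leq s/2$ for $t\leq T$. Since $a_t$ and $K_t$ are bounded, It\^o's formula gives
\begin{equation}\label{eq:gain}
\E U(a_T)-U(0)=\frac12\int_0^T\E\tr\big(\nabla^2U(a_t)K_t\big)dt\geq\frac{\lambda s}{68e^2q}.
\end{equation}
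On the other hand, by Jensen's inequality,
\begin{equation}\label{eq:budget}
\E U(a_T)\leq\E\int U\,d\nu_T=\int U\,d\nu\leq U(0)+j.
\end{equation}
The last inequality is classical. For $0<r<1$, the bound $U(rx)\leq rU(x)+(1-r)U(0)$ gives $\int e^{(1-r)U}d\nu\leq r^{-j}e^{(1-r)U(0)}$; one then applies Jensen's inequality and lets $r\to1$. Comparing \eqref{eq:gain} with \eqref{eq:budget}, we obtain $\lambda\leq68e^2qj/s$.
\end{proof}

Adding a convex function to $V$ preserves \eqref{eq:trace}. The case $j=2k+1$ therefore shows that
\begin{equation}\label{eq:P}
\text{condition \eqref{eq:trace} implies }(P_{C_0/\eta}),\text{ for a universal constant }C_0.
\end{equation}

For the second part we need a form of Pukhov's inequality between Kolmogorov and Bernstein widths \cite{Puk}. We include a short proof.

\begin{lemma}\label{lem:width}
Let $\|\cdot\|$ be a norm on $\R^n$ and let $1\leq s<n$. Suppose that every subspace of dimension $s+1$ contains a vector with $|\theta|=1$ and $\|\theta\|\leq b$. Then $\|\theta\|\leq\sqrt{12s}\,b\,|\theta|$ on some subspace of codimension $s$.
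\end{lemma}

\begin{proof}
Choose $z_1,\dots,z_{2s}$ in the dual unit ball so as to maximize the determinant of
$$M=2sb^2I+S,\qquad S=\sum_iz_iz_i^T.$$
Since $\theta^TS\theta\leq2s\|\theta\|^2$, the $(s+1)$-th largest eigenvalue of $S$ is at most $2sb^2$. As $S$ has rank at most $2s$, it follows that $\sum_iz_i^TM^{-1}z_i=\tr(SM^{-1})\leq s+s/2$. Hence $\ell=z_i^TM^{-1}z_i\leq3/4$ for some $i$.

Put $M_i=M-z_iz_i^T$. We have $\det(M_i+zz^T)=(1+z^TM_i^{-1}z)\det M_i$. By maximality, every $z$ in the dual ball satisfies
$$z^TM^{-1}z\leq z^TM_i^{-1}z\leq z_i^TM_i^{-1}z_i=\frac\ell{1-\ell}\leq3.$$
Thus $\|\theta\|^2\leq3\theta^TM\theta$. This is at most $12sb^2|\theta|^2$ when $\theta$ is orthogonal to the first $s$ eigenvectors of $S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
By \eqref{eq:P} and scaling, it is enough to bound $\sigma_p(P_{E_p}X)$ by $C\min(p,\sqrt{kp})$ when $X$ is centered and $\mu$ has property $(P_1)$. We may assume that $s=4k<n$. If $p\leq k$, take for $E_p$ the orthogonal complement of the first $2k$ eigenvectors of $K$, and use \eqref{eq:borell}.

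For $p>k$, let
$$\Lambda(\theta)=\log\E e^{\theta\cdot X}+\log\E e^{-\theta\cdot X}.$$
This function is even, convex and lower semicontinuous. Its domain is open, because an integrable log-concave function decays exponentially. On this domain, $\nabla^2\Lambda$ is the sum of the covariances of two exponential tilts of $\mu$. By $(P_1)$, it has at most $s$ eigenvalues larger than $2$.

Let $\|\cdot\|$ be the norm whose unit ball is $\{\Lambda\leq p\}$. Both terms of $\Lambda$ are non-negative, so $\E e^{|\theta\cdot X|}\leq2e^p$ on this ball. Since $|u|^p\leq(p/e)^pe^{|u|}$, we deduce that
\begin{equation}\label{eq:norm}
\|\theta\cdot X\|_p\leq2p\|\theta\|\qquad\text{for all }\theta.
\end{equation}
Let $F$ be a subspace of dimension $s+1$. Suppose that $\Lambda>p$ on the sphere of radius $\sqrt{p/2}$ in $F$. Then $\Lambda(\theta)-2|\theta|^2$ is positive on this sphere and vanishes at the origin, so its minimum over the ball is attained at an interior point. At that point $\nabla^2\Lambda\geq4I$ on $F$, which is impossible. Lemma \ref{lem:width} therefore applies with $b=\sqrt{2/p}$. On the subspace $E_p$ that it provides, \eqref{eq:norm} gives $\|\theta\cdot X\|_p\leq20\sqrt{kp}\,|\theta|$.
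\end{proof}

\section{Concentration of Lipschitz functions}

We measure concentration at level $p$ by
$$D_p(\mu)=\sup\{d(A,B):\ \mu(A)\geq e^{-p},\ \mu(B)\geq e^{-p}\},$$
where $d(A,B)=\inf\{|x-y|:x\in A,\,y\in B\}$. By Herbst's argument \cite{Led}, a measure $\nu$ as in Theorem A satisfies $D_p(\nu)\lesssim a\sqrt p$ for all $p\geq1$. At a given level, the hypothesis can be relaxed.

\begin{lemma}\label{lem:defect}
Let $\nu$ be a compactly supported log-concave probability measure, and let $r\geq1$. If $\Lambda(\xi):=\log\int e^{\xi\cdot x}d\nu\leq r+a^2|\xi|^2$ for all $\xi$, then $D_r(\nu)\lesssim a\sqrt r$.
\end{lemma}

\begin{proof}
Let $\xi_0$ maximize $\Lambda(\xi)-2a^2|\xi|^2$. The maximum is non-negative, so $a^2|\xi_0|^2\leq r$. Maximality also gives
$$\Lambda(\xi_0+h)-\Lambda(\xi_0)-\nabla\Lambda(\xi_0)\cdot h\leq2a^2|h|^2\qquad\text{for all }h.$$
Hence Theorem A applies, after centering, to $d\nu'=e^{\xi_0\cdot x-\Lambda(\xi_0)}d\nu$. By the Cauchy--Schwarz inequality,
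$$\nu(A)^2\leq e^{\Lambda(\xi_0)+\Lambda(-\xi_0)}\nu'(A)\leq e^{4r}\nu'(A).$$
Thus $D_r(\nu)\leq D_{6r}(\nu')\lesssim a\sqrt r$.
\end{proof}

In the next statement, only the first moment of $Z$ is controlled, although the conclusion concerns sets of measure $e^{-p}$.

\begin{prop}\label{prop:boot}
Let $X$ be centered, bounded and log-concave, with law $\mu$, and let $p\geq2$. Suppose that $X=Y+Z$ and that, for some $b>0$,
$$\sigma_p(X)\leq b\sqrt p,\qquad\E|Z|\leq b\sqrt p,\qquad\E e^{\theta\cdot Y}\leq e^{b^2|\theta|^2}\ \text{ for all }\theta.$$
Then $D_p(\mu)\lesssim b\sqrt p$.
\end{prop}

\begin{proof}
We take $b=1$. We construct a convex set on which $\mu$ has subgaussian tails, and show that dilating it by a factor $L$ costs only $\sqrt L$ in the subgaussian constant. This leads to a self-improving bound on $D_p(\mu)$.

\emph{Step 1: the convex set.} Start from $S_0=\R^n$. If there are a unit vector $\theta_i$ and a number $t_i\geq16\sqrt p$ with
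$$\mu\big(S_{i-1}\cap\{|\theta_i\cdot x|>t_i\}\big)>e^{-t_i^2/128},$$
set $S_i=S_{i-1}\cap\{|\theta_i\cdot x|\leq t_i\}$. The removed parts are disjoint, so $\sum_ie^{-t_i^2/128}\leq1$. The $t_i$ are bounded because $X$ is, and hence the procedure stops. Call the final set $2S$. Then $S$ is symmetric and convex, it contains the ball of radius $\sqrt p$, and
\begin{equation}\label{eq:tail}
\mu\big(2S\cap\{|\theta\cdot x|>t\}\big)\leq e^{2p-t^2/128}\qquad\text{for all }|\theta|=1,\ t\geq0.
\end{equation}
If $|Z|\leq2\sqrt p$ and $X\notin S$, then $|\theta_i\cdot Y|>t_i/4$ for some $i$. Therefore
$$\PP(X\notin S)\leq\frac12+2\sum_ie^{-t_i^2/64}\leq\frac12+2e^{-2p}\leq\frac34.$$

\emph{Step 2: dilation.} Let $F_\xi(L)=\int_{LS}e^{\xi\cdot x}d\mu$. Integrating \eqref{eq:tail}, and then using the Cauchy--Schwarz inequality, we get
$$F_\xi(2)\leq e^{C(p+|\xi|^2)},\qquad F_\xi(1)\geq\frac{\mu(S)^2}{F_{-\xi}(2)}\geq e^{-C(p+|\xi|^2)}.$$
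By Pr\'ekopa's theorem, $L\mapsto\log F_\xi(L)$ is concave. Thus, for $L\geq2$,
$$\log F_\xi(L)\leq\log F_\xi(2)+(L-2)\log\frac{F_\xi(2)}{F_\xi(1)}\leq CL(p+|\xi|^2).$$
We use this when $|\xi|\geq c\sqrt p$. When $|\xi|\leq c\sqrt p$, the bound on $\sigma_p(X)$ and \eqref{eq:borell} give $\|\xi\cdot X\|_m\leq Cc\max(p,m)$ for all $m\geq1$. For $c$ small, expanding the exponential yields $\E e^{\xi\cdot X}\leq e^p+2$. In both cases,
\begin{equation}\label{eq:dil}
\log F_\xi(L)\leq C(p+L|\xi|^2)\qquad\text{for }L\geq2.
\end{equation}

\emph{Step 3: conclusion.} Let $D=D_p(\mu)$, which is finite. Since $\mu(S)\geq e^{-p}$, the set of points at distance at least $D+\sqrt p$ from $S$ has measure less than $e^{-p}$. All other points lie in $(2+D/\sqrt p)S$. With $L=3(2+D/\sqrt p)$, Borell's lemma \eqref{eq:borell} gives
$$1-\mu(LS)\leq\frac{e^{-2p}}{1-e^{-p}}\leq\frac{e^{-p}}2.$$
Let $\nu$ be $\mu$ conditioned on $LS$. A set of $\mu$-measure at least $e^{-p}$ has $\nu$-measure at least $e^{-2p}$. By \eqref{eq:dil}, Lemma \ref{lem:defect} applies to $\nu$ with $r=Cp$ and $a^2=CL$. Hence
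$$D^2\leq D_{2p}(\nu)^2\lesssim Lp\lesssim p+D\sqrt p,$$
which forces $D\lesssim\sqrt p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conc}]
We prove \eqref{eq:conc} using only property $(P_{C_0/\eta})$. By conditioning on large balls and translating, we may assume that $X$ is bounded and centered. Write $\sigma_p=\sigma_p(X)$, and let $R_p$ be the right-hand side of \eqref{eq:conc}.

Let $F$ be spanned by the first $m=\min(\lceil p\rceil,n)$ eigenvectors of $K$. The unit sphere of $F$ has a $\frac12$-net with at most $5^m$ points. Consequently,
\begin{equation}\label{eq:net}
\big\||P_FX|\big\|_{2p}\leq2\cdot5^{m/2p}\sigma_{2p}\lesssim\sigma_p,\qquad\text{and so}\qquad p\lambda_{\lceil p\rceil}\leq\E|P_FX|^2\lesssim\sigma_p^2.
\end{equation}
By Markov's inequality, the set $G=\{|P_Fx|\leq C\sigma_p\}$ has measure at least $1-e^{-p}/2$ for a suitable $C$.

Let $\mu'$ be the marginal of $\mu$ on $F^\perp$, and let $\beta=C_0/\eta+\lambda_{\lceil p\rceil}$. Then $\mu'$ has property $(P_\beta)$ and covariance at most $\beta I$. After scaling, Lemma \ref{lem:dec} applies to it with $q=3\log(e+k/p)$, for which $ke^{-q}\leq p$. The assumptions of Proposition \ref{prop:boot} thus hold for $\mu'$ at level $2p$, with $b=C(\sqrt{\beta q}+\sigma_p/\sqrt p)$. We get $D_{2p}(\mu')\lesssim R_p$. This bound is trivial if $F=\R^n$.

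If $A$ and $B$ have measure at least $e^{-p}$, then $A\cap G$ and $B\cap G$ contain compact sets of measure at least $e^{-2p}$. Their projections on $F^\perp$ are within distance $D_{2p}(\mu')$ of each other. It follows that
$$D_p(\mu)\leq D_{2p}(\mu')+2C\sigma_p\lesssim R_p.$$
This holds at every level, and $R_u\lesssim(u/p)R_p$ for $u\geq p$ by \eqref{eq:borell}. If $m_f$ is a median of $f(X)$, we deduce that
$$\PP\big(|f(X)-m_f|>CR_p\,u/p\big)\leq2e^{-u}\qquad\text{for all }u\geq p.$$
Integrating proves \eqref{eq:conc}. The simplified form for $p\geq k$ follows from \eqref{eq:net}.

Since $(P_{C_0/\eta})$ passes to marginals, the same bounds hold for $P_{E_p}X$. Together with Theorem \ref{thm:main}(ii), this gives \eqref{eq:concproj} for $p>k$. For $p\leq k$, we chose $E_p$ so that $P_{E_p}X$ has covariance at most $C_0/\eta$. In that case \eqref{eq:concproj} is the exponential concentration \cite{Led} implied by the KLS theorem.
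\end{proof}

\section{The Brenier map}

\begin{proof}[Proof of Theorem \ref{thm:brenier}]
Take $\eta=1$. By Caffarelli's regularity theory, $\Phi$ is smooth. By his contraction theorem \cite{Caf}, applied to the map and to its inverse, $H=\nabla^2\Phi$ lies between two positive multiples of $I$. As in Klartag and Kolesnikov \cite{KK}, we use the operator
$$\mathcal Lu=\tr(H^{-1}\nabla^2u)-\nabla V(\nabla\Phi)\cdot\nabla u.$$
It satisfies $\int\zeta\,\mathcal Lu\,d\gamma=\int u\,\mathcal L\zeta\,d\gamma$ for smooth $u,\zeta$ with $\zeta$ compactly supported. Differentiating twice the equation $\log\det H=V(\nabla\Phi)-|x|^2/2+\text{const}$ gives
$$\mathcal LH_{ij}=(H\,\nabla^2V\,H)_{ij}-I_{ij}+\tr\big(H^{-1}\partial_iH\,H^{-1}\partial_jH\big),$$
where $\nabla^2V$ is evaluated at $\nabla\Phi$.

Let $\chi:(0,\infty)\to[0,1]$ be smooth and non-decreasing, and vanish on $(0,a]$. Choose $\phi$ with $\phi'(h)=\chi(h)/h$, and put $u=\tr\phi(H)$. At a given point, choose a basis in which $H$ is diagonal, with entries $h_i$. Then
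$$\mathcal Lu=\sum_i\chi(h_i)\Big(h_iV_{ii}-\frac1{h_i}\Big)+\sum_{i,j,l}\frac{\Phi_{ijl}^2}{h_ih_jh_l}\Big(\frac{\chi(h_i)+\chi(h_j)}2+h_ih_j\,\phi'[h_i,h_j]\Big).$$
The last bracket equals $\frac12(h_i+h_j)\chi[h_i,h_j]$, which is non-negative. In the first sum, only indices with $h_i>a$ contribute, and $V_{ii}\geq0$. Moreover, \eqref{eq:delta} with $B=\chi(H)$ gives $\sum_i\chi(h_i)V_{ii}\geq\tr\chi(H)-k$. Therefore
$$\mathcal Lu\geq(a-a^{-1})\tr\chi(H)-ak.$$
Integrate against a non-negative cutoff $\zeta_R(x)=\zeta(x/R)$, equal to $1$ for $|x|\leq R$. The functions $u$ and $H^{-1}$ are bounded, and $\nabla V(\nabla\Phi)$ grows at most linearly, so $\int u\,\mathcal L\zeta_R\,d\gamma\to0$ as $R\to\infty$. We obtain $(a-a^{-1})\int\tr\chi(H)\,d\gamma\leq ak$. It remains to let $\chi$ increase to $\mathbf 1_{(a,\infty)}$.
\end{proof}

\section{Examples}

We prove Proposition \ref{prop:sharp}, giving the potentials up to an additive constant. All our examples are invariant under sign changes of the coordinates. They are thus centered, and by conditional Jensen they satisfy
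\begin{equation}\label{eq:uncond}
\|\theta\cdot X\|_p\geq|\theta_i|\,\|X_i\|_p.
\end{equation}
Let $h_a$ be the convex function equal to $t^2/2$ for $|t|\leq a$, and to $a|t|-a^2/2$ otherwise.

\begin{proof}[Proof of (a)]
Split the $j$ coordinates into $s=j-k$ blocks, each of size $d\geq\lfloor j/s\rfloor$. Under products, the parameters $k$ in \eqref{eq:rank} or \eqref{eq:trace} add up. It is therefore enough to treat one block $\R^d$, with parameter $d-1$.

For \eqref{eq:rank}, take $V=\frac12\|x\|_\infty^2$, whose Hessian is almost everywhere a projection of rank one. We have $\E\|X\|_\infty^2=d$. Given the largest coordinate in absolute value, the others are uniform on $[-\|X\|_\infty,\|X\|_\infty]$. The covariance is thus $\frac{d+2}3I$.

For \eqref{eq:trace}, the same example will do if $d\leq2$. For $d\geq3$, let $a^2=d/\log d$ and
$$V(x)=2a^2\log\sum_{i=1}^d\cosh(x_i/a)\qquad\text{if }\|x\|_\infty\leq a\log d,$$
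with $V=+\infty$ elsewhere. On this cube, $c_i=\cosh(x_i/a)$ lies in $[1,d-1]$. Hence
$$\Delta V\geq2\Big(1-\frac{\sum_ic_i^2}{(\sum_ic_i)^2}\Big)\geq2\Big(1-\frac{\max_ic_i}{\sum_ic_i}\Big)\geq1.$$
As $V$ is convex, this implies $\delta(\nabla^2V)\leq d-1$. The oscillation of $V$ on the cube is at most $2d$, so the density is at most $(e^2/(2a\log d))^d$. By symmetry, the covariance is $vI$ for some $v$. Since Gaussian measures maximize the entropy for a given covariance, $v\gtrsim a^2\log^2d=d\log d$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $n=8k$, $u=\max(p,k)$ and $a=\sqrt{u/k}$. Take
$$V(x)=\sum_{i=1}^nh_a(x_i)\qquad\text{if }\|x\|_1\leq ka,$$
with $V=+\infty$ elsewhere. On this set at most $k$ coordinates exceed $a$ in absolute value, so \eqref{eq:rank} holds. Also $0\leq V\leq ka^2=u$ there, and comparison with the uniform measure gives
$$\PP(|X_i|\geq ka/2)\geq e^{-u}2^{-n}\geq e^{-7u}.$$
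Hence $\|X_i\|_u\gtrsim\sqrt{ku}$. By \eqref{eq:borell}, $\|X_i\|_p\gtrsim(p/u)\sqrt{ku}=\min(p,\sqrt{kp})$. If $\dim E\geq n/2$, then for some $i$ the vector $\theta=P_Ee_i$ satisfies $\theta_i\geq\frac12$ and $|\theta|\leq1$. We conclude by \eqref{eq:uncond}.
\end{proof}

\begin{proof}[Proof of (c)]
We let the flat direction run through the coordinate axes as the scale grows. Let $r_0=0$ and $r_j=2^{j^2}$ for $j\geq1$, and let $i(j)\in\{1,\dots,n\}$ be congruent to $j$ modulo $n$. Define
$$V=\sum_{j\geq0}V_j,\qquad V_j(x)=\Big(\sum_{l\neq i(j)}h_{2r_{j+1}}(x_l)+r_j\|x\|_1-2r_j^2\Big)_+.$$
Each $V_j$ is convex and vanishes when $\|x\|_1\leq r_j$, so $V$ is finite and convex. Since $V\geq2\|x\|_1-8$, the function $e^{-V}$ is integrable. Almost everywhere on $\{2r_j<\|x\|_1<2r_{j+1}\}$ we have $\nabla^2V\geq\nabla^2V_j=I-e_{i(j)}e_{i(j)}^T$. Thus \eqref{eq:rank} holds with $k=1$.

At the point $z_j=r_{j+1}e_{i(j)}$ we have $V_m=0$ for $m>j$, $V_j\leq r_jr_{j+1}$, and $V_m\leq3r_{m+1}r_{j+1}$ for $m<j$. Therefore $V(z_j)\leq7r_jr_{j+1}=o(r_{j+1}^2)$. By convexity, $V\leq V(z_j)/2+O(1)$ on the ball of radius $\frac12$ around $z_j/2$. It follows that
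$$\PP\Big(X_{i(j)}\geq\frac{r_{j+1}-1}2\Big)\geq e^{-o(r_{j+1}^2)}\qquad\text{as }j\to\infty.$$
Every index occurs infinitely often as $i(j)$, so no coordinate of $X$ is subgaussian. By \eqref{eq:uncond}, neither is any non-zero linear form.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Biz} P. Bizeul, \emph{On measures strongly log-concave on a subspace}, arXiv:2203.09422.
\bibitem{BizLS} P. Bizeul, \emph{On the log-Sobolev constant of log-concave vectors}, arXiv:2306.12997.
\bibitem{BizMM} P. Bizeul, \emph{Optimal $MM^*$ bounds for convex bodies}, arXiv:2607.29458.
\bibitem{BK} P. Bizeul and B. Klartag, \emph{Distances between non-symmetric convex bodies: optimal bounds up to polylog}, arXiv:2510.20511.
\bibitem{BKL} P. Bizeul, B. Klartag and J. Lehec, \emph{Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture}, arXiv:2610.05474.
\bibitem{Bor} C. Borell, \emph{Convex measures on locally convex spaces}, Ark. Mat. 12 (1974).
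\bibitem{BL} H. J. Brascamp and E. H. Lieb, \emph{On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation}, J. Funct. Anal. 22 (1976).
\bibitem{Bra} S. Brazitikos, \emph{A quantitative reverse Harg\'e inequality and applications in convex geometry}, arXiv:2612.43060.
\bibitem{Caf} L. A. Caffarelli, \emph{Monotonicity properties of optimal transportation and the FKG and related inequalities}, Comm. Math. Phys. 214 (2000).
\bibitem{Eld} R. Eldan, \emph{Thin shell implies spectral gap up to polylog via a stochastic localization scheme}, Geom. Funct. Anal. 23 (2013).
\bibitem{EL} R. Eldan and J. Lehec, \emph{Bounding the norm of a log-concave vector via thin-shell estimates}, Geometric Aspects of Functional Analysis, Lecture Notes in Math. 2116, Springer, 2014.
\bibitem{Guan} Q. Guan, \emph{A note on Bourgain's slicing problem}, arXiv:2412.09075.
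\bibitem{KK} B. Klartag and A. V. Kolesnikov, \emph{Eigenvalue distribution of optimal transportation}, Anal. PDE 8 (2015).
\bibitem{LN} R. Lata\l a and P. Nayar, \emph{Hadamard products and moments of random vectors}, Adv. Math. 375 (2020).
\bibitem{LW} R. Lata\l a and J. O. Wojtaszczyk, \emph{On the infimum convolution inequality}, Studia Math. 189 (2008).
\bibitem{Led} M. Ledoux, \emph{The Concentration of Measure Phenomenon}, Amer. Math. Soc., 2001.
\bibitem{Let} B. Letwin, \emph{The KLS constant is $O(\log^{1/4}n)$}, arXiv:2607.24164.
\bibitem{OAI} OpenAI, \emph{A dimension-free logarithmic Sobolev inequality for subgaussian log-concave measures}, preprint, 2026, github.com/openai/math.
\bibitem{Pao} G. Paouris, \emph{Concentration of mass on convex bodies}, Geom. Funct. Anal. 16 (2006).
\bibitem{Puk} S. V. Pukhov, \emph{Inequalities between the Kolmogorov and the Bernstein diameters in a Hilbert space}, Math. Notes 25 (1979).
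\bibitem{Zha} H. Zhang, \emph{Weak and strong moments of log-concave measures}, arXiv:2611.18867.
\end{thebibliography}

\end{document}
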